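# Event-triggered in-domain control of constant-parameter reaction–diffusion PDEs: an exact condition on the event times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rarely a held input can be updated in the control of a linear constant-parameter reaction–diffusion PDE on a smooth bounded domain of any dimension. The actuator covers a nonempty open subset that is not dense, and Dirichlet boundary inputs may assist it. If a closed set of update times contains a bounded increasing sequence with $\sum_i2^{-i}\log(1/(\tau_{i+1}-\tau_i))<\infty$, then a linear sampled feedback brings every state to zero in finite time. Otherwise no nonzero state can be brought to zero. Under a sufficiently large fixed input bound, reaching accuracy $\varepsilon$ at a given time takes $\log_2\log\log(1/\varepsilon)+O(1)$ updates. Under bounded inputs with dwell-time $\tau$, the fastest decay is triple exponential with innermost rate $(\log2)/\tau$, and periodic sampling with a static gain attains it. The lower bounds hold for every triggering rule, also with boundary actuation alone. The matching constructions need the in-domain actuator and exact state measurements. We also characterize the closed sets of times from which the heat equation is observable on such a subset, in the supremum norm in time.

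## 1 Introduction

A digital controller holds its output constant between updates. The update times are either fixed in advance, as in sampled-data control, or produced by a test on the state, as in event-triggered control [10, 22]. Each update has a cost, so one wants to know how few updates a given objective requires.

For parabolic PDEs, digital designs were developed in [9, 21] for in-domain actuation and in [12] for boundary actuation. Espitia, Karafyllis and Krstic [7] gave a triggering rule for the backstepping controller of a one-dimensional reaction–diffusion PDE. They proved global exponential stability and a dwell-time that does not depend on the initial state. They motivate their rule by the updates it saves, and they observe that the sampling speed needed by in-domain or boundary controllers of PDEs is poorly understood. Later work added observers, self-triggering and performance barriers [19, 20]. Each of these results certifies a particular rule. A statement about all rules appears in [2], which exhibits a diagonal system, unstable in every mode, for which no rule has both a uniform dwell-time and bounded trajectories.

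The results closest to ours concern the heat equation actuated on a subdomain. Any exponential decay rate can be reached with any period, by impulses [17] or by held inputs [15]; see also [23] for approximate controllability by held inputs. Finitely many impulses do not give null controllability [18]. Impulses or observations at geometrically accumulating times do suffice [4, 5], and so does any set of times of positive measure [1, 16]. To our knowledge, the threshold between finite sets and geometric sequences was not known, nor was the best decay compatible with a dwell-time.

We answer both questions for in-domain actuation, with the gains and the update times left free. Suppose that the state has size $e^{-L}$. A bounded input can cancel all its spatial frequencies up to a multiple of $L$, and over a hold of length $\delta$ the rest shrinks to about $e^{-cL^2\delta}$. Thus one update can square $L$. The main work is to show that no update can do better, along any single trajectory and however the updates are clustered.

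Our contributions, for an actuated set that is open, nonempty and not dense, are the following.

- We give a necessary and sufficient condition on a closed set of update times for convergence in finite time (Theorem 1). It also characterizes the closed sets of times from which the heat equation is observable in the supremum norm in time. These include all closed sets of positive Hausdorff dimension (Corollary 2).
- For a sufficiently large fixed input bound, we find the number of updates needed for accuracy $\varepsilon$, up to an additive constant. State-dependent triggering saves only a bounded number of updates over a fixed schedule (Theorem 2).
- For bounded inputs with a given dwell-time, we find the optimal triple-exponential decay rate, and attain it with a static gain (Theorem 3).

The feedback adapts the method of Lebeau and Robbiano [13], which alternates cancellation of low frequencies with dissipation. Step 2 of Lemma 2 is the usual passage from a spectral inequality to an observation at one time [1]. The new ingredients are the trajectory-wise lower bound of Lemma 2 and the covering argument of Lemma 3. The lower bounds also apply to the boundary-actuated plant of [7], but we do not claim that they are sharp there.

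Section 2 describes the plant and recalls two classical estimates. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

**Notations.** The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A subscript, as in $\|\cdot\|_O$, refers to $L^2(O)$. Functions on subsets of $\Omega$ are extended by zero, and $\chi_O$ is the indicator of $O$. We write $u(t)$ for the profile at time $t$ and $\log$ for the natural logarithm. The positive constants $C$ and $c$ may change from line to line.

## 2 Preliminaries and problem description

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be bounded, open and connected, with $C^\infty$ boundary. Let $\omega\subset\Omega$ be open and nonempty, with $\Omega\setminus\overline\omega\ne\emptyset$. For $\theta>0$ and $\lambda\in\mathbb R$, consider

$$u_t=\theta\Delta u+\lambda u+\chi_\omega U(t)\quad\text{in }\Omega,\tag{1}$$

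$$u(t)|_{\partial\Omega}=V(t),\qquad u(0)=u_0\in L^2(\Omega).\tag{2}$$

These assumptions hold throughout. The inputs are $U(t)\in L^2(\omega)$ and $V(t)\in L^2(\partial\Omega)$. The plant of [7] corresponds to $\Omega=(0,1)$, $U=0$ and $V(t,0)=0$.

Write $A=\theta\Delta+\lambda$, and let $S(t)$ be the semigroup generated by $A$ with zero Dirichlet conditions. Let $(\phi_k)$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta\phi_k=\xi_k^2\phi_k$ and $\xi_k>0$. Put $\mu_k=\theta\xi_k^2-\lambda$ and $u_k=\langle u,\phi_k\rangle$. The orthogonal projection onto the span of the $\phi_k$ with $\xi_k\le r$ is denoted by $P_r$.

We fix three concentric open balls $B\Subset B'\Subset D$ with $\overline D\subset\Omega\setminus\overline\omega$. No input acts on $D$.

### 2.1 Held inputs and event times

An *update set* is a closed set $E\subset[0,T]$ containing $0$ and $T$. Its *gaps* are the connected components of $[0,T]\setminus E$. An input

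$$(U,V)\in L^1(0,T;L^2(\omega))\times L^\infty(0,T;L^2(\partial\Omega))$$

is *held off $E$* if it is constant on every gap. It is *bounded by $M$* if $\|U(t)\|_\omega+\|V(t)\|_{\partial\Omega}\le M$ for all $t$.

Along a solution, a triggering rule produces events $0=t_0<t_1<\cdots$. The corresponding update set is the closure of the set of events in $[0,T]$, together with $T$. Our lower bounds concern one solution and its own update set. They therefore apply to every triggering rule and every feedback law.

### 2.2 Well-posedness and two classical estimates

**Proposition 1.** *For $u_0\in L^2(\Omega)$ and inputs in the above spaces, (1)–(2) has a unique mild solution $u\in C^0([0,T];L^2(\Omega))$. Each $u_k$ is absolutely continuous, and*

$$\dot u_k=-\mu_ku_k+\langle U,\phi_k\rangle_\omega-\theta\langle V,\partial_\nu\phi_k\rangle_{\partial\Omega},\tag{3}$$

$$\frac{d}{dt}\langle u,\zeta\rangle=\langle u,A\zeta\rangle\quad\text{for all }\zeta\in C_c^\infty(D).\tag{4}$$

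*If the input is bounded by $M$, then $\|u(t)\|\le Ce^{Ct}(\|u_0\|+M)$, with $C$ independent of $T$.*

*Proof.* The mild solution is defined, for $g\in L^2(\Omega)$, by

$$\langle u(t),g\rangle=\langle u_0,S(t)g\rangle+\int_0^t\Big(\langle U(s),S(t-s)g\rangle_\omega-\theta\langle V(s),\partial_\nu S(t-s)g\rangle_{\partial\Omega}\Big)ds.\tag{5}$$

For $0<s\le1$, the trace theorem gives $\|\partial_\nu S(s)g\|_{\partial\Omega}\le C\|S(s)g\|_{H^{7/4}}\le Cs^{-7/8}\|g\|$. This singularity is integrable, which yields continuity and the bound. Taking $g=\phi_k$ and $g=\zeta$ gives (3) and (4). ∎

The first estimate is the spectral inequality [11, 14]. For every nonempty open $O\subset\Omega$ there is $C_O>0$ such that

$$\|P_rf\|\le e^{C_Or}\|P_rf\|_O\qquad(r\ge1,\ f\in L^2(\Omega)).\tag{6}$$

The second is the Davies–Gaffney estimate [6]. If $g\in L^2(B)$ and $O\subset\Omega$ is at distance $d$ from $B$, then $\|S(s)g\|_O\le e^{\lambda s-d^2/(4\theta s)}\|g\|$. Take $O=\Omega\setminus\overline{B'}$ and interpolate with $\|S(s)g\|_{H^6}\le Cs^{-3}\|g\|$. This gives

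$$\|S(s)g\|_{H^3(\Omega\setminus\overline{B'})}\le Ce^{-c/s}\|g\|\qquad(0<s\le1,\ g\in L^2(B)).\tag{7}$$

## 3 The condition on the event times and main results

**Definition 1.** A bounded, strictly increasing sequence $(\tau_i)_{i\ge0}$ is a *Brjuno sequence* if

$$\sum_{i\ge0}2^{-i}\log\frac1{\tau_{i+1}-\tau_i}<\infty.$$

The name refers to the small-divisor condition of the same form in [3]. Since the increments are bounded, the series converges if and only if it converges absolutely. A tail of a Brjuno sequence is again a Brjuno sequence.

### 3.1 Construction of the feedback

Put $\Gamma(\delta)=\int_0^\delta S(s)\,ds$. If $V=0$ and $U$ is held at $Kx$ for a time $\delta$, the state $x$ is mapped to $S(\delta)x+\Gamma(\delta)Kx$. Integrating only up to $\min(\delta,1/|\mu|)$ shows that

$$\Big(\int_0^\delta e^{-\mu s}ds\Big)^{-1}\le e\,(1/\delta+|\mu|)\qquad(\mu\in\mathbb R).\tag{8}$$

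**Lemma 1.** *Let $(\delta_i)_{i\ge0}$ be a bounded sequence of positive numbers with $\sum2^{-i}|\log\delta_i|<\infty$. There are numbers $r_i\ge\exp(2^{i+2})$ and bounded finite-rank operators $K_i:L^2(\Omega)\to L^2(\omega)$ such that $\Phi_i=S(\delta_i)+\Gamma(\delta_i)K_i$ satisfies $P_{r_i}\Phi_i=0$ for all $i\ge0$, and*

$$\|K_ix\|+\|\Phi_ix\|\le e^{-r_i}\|x\|\quad\text{if }i\ge1\text{ and }P_{r_{i-1}}x=0.\tag{9}$$

*If the $\delta_i$ are all equal, then also $r_{i+1}\ge2r_i$.*

*Proof.* By (6) and duality, $P_r:L^2(\omega)\to\operatorname{ran}P_r$ has a right inverse $R_r$ of norm at most $e^{C_\omega r}$. For $r_i\ge\max(1,1/\delta_i)$ define

$$K_i=-R_{r_i}\Gamma(\delta_i)^{-1}P_{r_i}S(\delta_i),$$

where the inverse is taken on $\operatorname{ran}P_{r_i}$. Then $P_{r_i}\Phi_i=0$. By (8), this inverse has norm at most $Cr_i^2$. If $P_{r_{i-1}}x=0$, then $\|S(\delta_i)x\|\le Ce^{-\theta r_{i-1}^2\delta_i}\|x\|$. Hence

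$$\|K_ix\|+\|\Phi_ix\|\le\exp\big(C_0r_i-\theta r_{i-1}^2\delta_i\big)\|x\|,$$

where $C_0$ depends only on the plant and on $\sup\delta_i$.

Let $\eta=\min(1,\theta/(C_0+1))$ and set $r_i=\eta r_{i-1}^2\delta_i$. The exponent above is then at most $-r_i$. The recursion gives

$$\log(\eta r_i)=2^i\Big(\log(\eta r_0)+\sum_{l=1}^i2^{-l}\log\delta_l\Big).$$

Choose $r_0$ by $\log(\eta r_0)=4+2\sum_{l\ge0}2^{-l}|\log\delta_l|$. Then $\log(\eta r_i)\ge2^{i+2}+|\log\delta_i|$ for all $i$, which gives the required lower bounds on $r_i$. If $\delta_i=\delta$ for all $i$, then $r_{i+1}/r_i=\eta r_i\delta\ge e^4$. ∎

### 3.2 Estimates valid for every triggering rule

We measure the motion of the state in the unactuated ball by

$$y(t)=\|Au(t)\|_D\in[0,\infty],$$

where $A$ acts in the sense of distributions. The next lemma shows that one hold can at most square $\log(1/y)$, up to the effect of the length of the hold. It also provides a short window afterwards in which no number of updates can destroy the bound. It requires no bound on the input.

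**Lemma 2.** *There is $C_1\ge1$, depending only on the plant and the fixed balls, with the following property. Let $\|u(t)\|\le1$ on $[0,T]$, and let the input be constant on $(b,a)$, with $\delta=a-b$. Suppose that, for some $L\ge1$,*

$$\|u_t(b+s_0)\|\ge e^{-L},\qquad s_0=\min(\delta/2,1/L).\tag{10}$$

*Then, for every $L'\ge C_1(L^2\delta+1/\delta)$,*

$$\min\big(y(t),\|u(t)\|\big)\ge e^{-L'}\quad\text{for all }t\in[a,a+2/L']\cap[0,T].\tag{11}$$

*Proof.* Put $\ell=L+1/\delta$ and $\Lambda=L^2\delta+1/\delta$. Then

$$\Lambda\ge2L,\qquad\delta\le\Lambda,\qquad\ell\le2\Lambda,\qquad\Lambda\le\ell^2\delta\le2\Lambda.\tag{12}$$

By (3), there are numbers $\gamma_k$ with $\dot u_k(b+s)=\gamma_ke^{-\mu_ks}$ for $0<s<\delta$. Define $v(s)=\sum_k\gamma_ke^{-\mu_ks}\phi_k$ for all $s>0$. By (8),

$$|\gamma_k|\le e\,(1/\delta+|\mu_k|)\,|u_k(a)-u_k(b)|.$$

Since $\|u(a)-u(b)\|\le2$, it follows that

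$$\|(I-P_r)v(s)\|\le C\Big(1+\frac1\delta+\frac1s\Big)e^{|\lambda|s-\theta r^2s/2}\qquad(r\ge0,\ s>0).\tag{13}$$

In particular $v(s+s')=S(s')v(s)$, and $v(s)=u_t(b+s)$ for $s<\delta$.

*Step 1: the low frequencies are not too small.* We have $1/(2\ell)\le s_0\le1$. For $r=\kappa\ell$ and $s=s_0$, the right side of (13) is at most $C\ell e^{-\theta\kappa^2\ell/4}$. Fix the constant $\kappa\ge1$ so that this is at most $e^{-\ell}/2$. By (10), $\|P_{\kappa\ell}v(s_0)\|\ge e^{-L}/2$.

*Step 2: they are visible on $B$.* Let $\sigma=3/L'$ and $z=v(\delta+\sigma)$. If $C_1\ge3$, then $\sigma\le\min(\delta,1)$. By Step 1 and (12),

$$\|P_{\kappa\ell}z\|\ge\tfrac12e^{-L}e^{-2\delta(\theta\kappa^2\ell^2+|\lambda|)}\ge e^{-C_2\Lambda}.$$

For $\kappa'\ge\kappa$, apply (6) on $B$ and (13) with $r=\kappa'\ell$. Using (12) again,

$$\|z\|_B\ge e^{-(2C_B\kappa'+C_2)\Lambda}-e^{(C-\theta\kappa'^2/2)\Lambda}.$$

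The first exponent is linear in $\kappa'$ and the second is quadratic. Fixing $\kappa'$ large enough gives

$$\|z\|_B\ge e^{-C_3\Lambda},\tag{14}$$

with $C_3$ independent of $C_1$ and $L'$.

*Step 3: the input cannot remove them within the window.* Choose $\rho\in C_c^\infty(D)$ with $0\le\rho\le1$ and $\rho=1$ near $\overline{B'}$. For $t\in[a,a+2/L']\cap[0,T]$, put

$$g=\frac{\chi_Bz}{\|z\|_B},\qquad\psi(t)=S(a+\sigma-t)g,\qquad m(t)=\langle u(t),A(\rho\psi(t))\rangle.$$

Here $1/L'\le a+\sigma-t\le3/L'$. Letting $t\uparrow a$ in (4) gives

$$m(a)=\langle v(\delta),\rho\psi(a)\rangle=\|z\|_B-\langle v(\delta),(1-\rho)\psi(a)\rangle.$$

By (7) and by (13) with $r=0$, the last inner product is at most $e^{C\Lambda-cL'}$ in absolute value.

Since $\psi_t=-A\psi$, (4) also gives

$$\dot m=\big\langle u,A\big(A(\rho\psi)-\rho A\psi\big)\big\rangle=\theta\big\langle u,A(2\nabla\rho\cdot\nabla\psi+\psi\Delta\rho)\big\rangle.$$

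The derivatives of $\rho$ vanish near $\overline{B'}$, so $|\dot m|\le Ce^{-cL'}$ by (7). If $C_1$ is large, (14) therefore yields $m(t)\ge\frac12e^{-C_3\Lambda}$ throughout the window.

On the other hand, $m(t)\le e^{|\lambda|}y(t)$, and $m(t)\le CL'\|u(t)\|$ because $\|\psi(t)\|_{H^2}\le CL'$. Since $\Lambda\le L'/C_1$ and $L'\ge2C_1$, a further increase of $C_1$ gives (11). ∎

The term $1/\delta$ prevents us from applying Lemma 2 to every gap in turn, since gaps may be arbitrarily short. The next lemma selects the gaps to which it should be applied.

**Lemma 3.** *Let $E$ be an update set that contains no Brjuno sequence. Let $a_0\in E$ and $L_0\ge1$. There are finitely many gaps $(b_i,a_{i+1})$, $0\le i<J$, of lengths $\delta_i$, such that, with $L_{i+1}=C_1(L_i^2\delta_i+1/\delta_i)$,*

$$a_i\le b_i\le a_i+1/L_i\quad(0\le i<J),\qquad T\le a_J+1/L_J.\tag{15}$$

*If $E$ has only $N$ points in $(a_0,T]$, then*

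$$L_J\le\big(32C_1(1+T)L_0\big)^{2^N}.\tag{16}$$

*In all cases $E$ has Hausdorff dimension zero.*

*Proof.* Call a *chain* a sequence of pairs $(p_l,q_l)$, with $p_l\in E$ strictly increasing and $q_l\ge1$, such that

$$q_{l+1}\le q_l^2\,(p_{l+1}-p_l).\tag{17}$$

Every chain is finite. Indeed, (17) gives

$$2^{-l}\log\frac1{p_{l+1}-p_l}\le2^{1-l}\log q_l-2^{-l}\log q_{l+1}.$$

The partial sums of the right side are at most $2\log q_0$. An infinite chain would thus give a Brjuno sequence in $E$.

Let $Q=32C_1$. We build a chain that starts at $(a_0,QL_0)$ and passes through every $(a_i,QL_i)$. Suppose that it has reached $(a_i,QL_i)$, and put $t_*=a_i+1/L_i$. If $t_*\ge T$, we set $J=i$ and stop. Otherwise the current pair has the form $(p,Q/h)$, where $p\ge a_i$ and $h=t_*-p>0$. From any pair of this form we proceed as follows.

*Case 1: $E$ meets $[p+h/4,p+h/2]$.* Choose $p'$ in the intersection and let $h'=t_*-p'\ge h/2$. Then

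$$(Q/h)^2(p'-p)\ge\frac{Q^2}{4h}\ge\frac Q{h'}.$$

So we can append $(p',Q/h')$, which has the same form, and repeat.

*Case 2: $E$ misses this interval.* Let $(b_i,a_{i+1})$ be the gap that contains the interval. Then $p\le b_i<t_*$ and $\delta_i\ge h/4$. Since also $h\le1/L_i$,

$$(Q/h)^2(a_{i+1}-p)\ge\frac{Q^2\delta_i}{h^2}\ge Q^2\max\Big(L_i^2\delta_i,\frac1{16\delta_i}\Big)\ge\frac{Q^2}{32}\Big(L_i^2\delta_i+\frac1{\delta_i}\Big)=QL_{i+1}.$$

So we can append $(a_{i+1},QL_{i+1})$.

Each case lengthens the chain. The procedure therefore stops, which proves (15).

By (17), $(1+T)q_{l+1}\le((1+T)q_l)^2$. If $E$ has $N$ points in $(a_0,T]$, the chain has at most $N$ steps, and (16) follows.

Finally, take $a_0=0$. By (15), the intervals $[a_i,a_i+1/L_i]$, $0\le i\le J$, cover $E$. As $L_{i+1}\ge2L_i$, we have $\sum_iL_i^{-\alpha}\le L_0^{-\alpha}/(1-2^{-\alpha})$ for every $\alpha>0$. Letting $L_0\to\infty$ shows that $E$ has dimension zero. ∎

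**Lemma 4.** *In the setting of Lemma 3, let the input be held off $E$ and let $\|u(t)\|\le1$ on $[0,T]$. If (11) holds with $(a,L')=(a_0,L_0)$, then $\min(y(T),\|u(T)\|)\ge e^{-L_J}$.*

*Proof.* Suppose that (11) holds for $(a_i,L_i)$ with $i<J$. The time $t=b_i+\min(\delta_i/2,1/L_i)$ lies in the gap $(b_i,a_{i+1})$. By (15), it also lies in $[a_i,a_i+2/L_i]$. By (4), $\|u_t(t)\|\ge y(t)\ge e^{-L_i}$. Lemma 2 then gives (11) for $(a_{i+1},L_{i+1})$. By induction, (11) holds for $(a_J,L_J)$, and this last window contains $T$. ∎

### 3.3 Convergence in finite time

**Theorem 1.** *Let $E\subset[0,T]$ be an update set.*

*(a) Suppose that $E$ contains a Brjuno sequence $(\tau_i)$, with limit $\tau_\infty$. There are finite-rank gains $K_i$ with the following property. Let $V=0$, let $U(t)=K_iu(\tau_i)$ on $[\tau_i,\tau_{i+1})$, and let $U=0$ at all other times. Then, for every $u_0$, we have $u(t)=0$ on $[\tau_\infty,T]$ and*

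$$\|K_iu(\tau_i)\|+\|u(\tau_{i+1})\|\le C\exp\big(-\exp(2^{i+2})\big)\|u_0\|\qquad(i\ge0).\tag{18}$$

*The state and the input are bounded by $C\|u_0\|$, with $C$ independent of $u_0$.*

*(b) Suppose that $E$ contains no Brjuno sequence. If the input is held off $E$ and $Au(T)=0$ in $D$, then $u$ is constant in time. In particular, $u(T)=0$ implies $u_0=0$.*

*Proof.* (a) Apply Lemma 1 with $\delta_i=\tau_{i+1}-\tau_i$. Then $u(\tau_{i+1})=\Phi_iu(\tau_i)$, so $P_{r_{i-1}}u(\tau_i)=0$ for $i\ge1$. Now (9) gives (18). On $[\tau_i,\tau_{i+1}]$ we have $\|u(t)\|\le C(\|u(\tau_i)\|+\|K_iu(\tau_i)\|)$. Hence the state and the input are bounded, and $u(\tau_\infty)=0$ by continuity. The state then remains zero.

(b) By linearity we may assume $\|u(t)\|\le1$. Suppose that $u$ is not constant on some gap $(b,a_0)$. In the notation of Lemma 2, some $\gamma_k$ is nonzero, and $\|u_t(b+s_0)\|\ge|\gamma_k|e^{-|\mu_k|}$. So (10) holds for large $L$, and (11) holds at $a_0$ for some $L_0$. Lemma 4 gives $y(T)>0$, a contradiction.

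Thus $u$ is constant on every gap. By Lemma 3, $E$ has measure zero. Each $u_k$ is absolutely continuous with derivative zero almost everywhere, so it is constant. ∎

For a sequence of events, no restriction on the size of the input is needed.

**Corollary 1.** *Consider a solution on $[0,T)$ with $u_0\ne0$. Let its input be constant between events $0=t_0<t_1<\cdots$ that are finite in number or tend to $T$. If $\|u(t)\|\to0$ as $t\uparrow T$, then the events contain a Brjuno sequence, and*

$$\sum_{j\ge0}2^{-j}\log\frac1{T-t_j}<\infty.\tag{19}$$

*Conversely, if $t_j\uparrow T$ satisfies (19) and $T-t_{j+1}\le q(T-t_j)$ for some $q<1$, then $(t_j)$ is a Brjuno sequence.*

*Proof.* Set $u(T)=0$ and $E=\{t_j\}\cup\{T\}$. Lemmas 2 and 4 use only the continuity of $u$ on $[0,T]$ and the equations (3)–(4) on $[0,T)$. If $E$ contained no Brjuno sequence, the proof of Theorem 1(b) would show that $u$ is constant between consecutive events. This would force $u_0=0$.

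So some subsequence $\tau_i=t_{j_i}$ is a Brjuno sequence. Since $j_i\ge i$, we have $\tau_{i+1}-\tau_i\le T-t_i$, which gives (19). For the converse, use $t_{j+1}-t_j\ge(1-q)(T-t_j)$. ∎

**Remark 1.** Let $N(t)$ count the events in $(0,t]$. The terms of (19) tend to zero, so convergence at time $T$ requires

$$N(t)-\log_2\log\frac1{T-t}\longrightarrow+\infty\qquad(t\uparrow T).$$

This measures how much Zeno behavior finite-time convergence forces on any rule.

**Corollary 2.** *Let $E\subset[0,T]$ be closed and nonempty, and let $e^{t\Delta}$ be the Dirichlet heat semigroup. There is a constant $C$ with*

$$\|e^{T\Delta}f\|\le C\sup_{t\in E}\|e^{(T-t)\Delta}f\|_\omega\qquad\text{for all }f\in L^2(\Omega)\tag{20}$$

*if and only if $E$ contains a Brjuno sequence. This is the case whenever $E$ has positive Hausdorff dimension.*

*Proof.* Adding $0$ and $T$ to $E$ does not affect the existence of a Brjuno sequence. The last assertion thus follows from Lemma 3.

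Take $\theta=1$, $\lambda=0$ and $V=0$. For $f\in H^2\cap H^1_0(\Omega)$ and $\psi(t)=S(T-t)f$, formula (5) gives

$$\langle u(T),Af\rangle=\langle u_0,A\psi(0)\rangle-\int_0^T\langle U,\psi_t\rangle_\omega\,dt.\tag{21}$$

Suppose that $E$ contains a Brjuno sequence, and use the input of Theorem 1(a). Then

$$\langle u_0,A\psi(0)\rangle=\sum_i\big\langle K_iu(\tau_i),\psi(\tau_{i+1})-\psi(\tau_i)\big\rangle_\omega.$$

By (18), and since $u_0$ is arbitrary, $\|A\psi(0)\|\le C\sup_E\|\psi\|_\omega$. As $A$ is invertible, (20) follows for these $f$, and then for all $f$ by density.

Conversely, assume (20) and let $u_0=\phi_1$. By the Hahn–Banach and Riesz theorems, there is an $L^2(\omega)$-valued measure $\mathfrak m$ on $E$, of finite variation, such that

$$\int_E\langle\psi,d\mathfrak m\rangle_\omega=-\langle Au_0,\psi(0)\rangle\quad\text{for all }f.$$

The input $U(t)=\mathfrak m([0,t])$ is bounded and held off $E\cup\{0,T\}$. Integration by parts in (21) gives $\langle u(T),Af\rangle=-\langle U(T),f\rangle_\omega$, so $Au(T)=0$ in $D$. If $E$ contained no Brjuno sequence, Theorem 1(b) would give $u(T)=\phi_1$. Then $\phi_1$ would vanish in $D$, contrary to (6). ∎

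### 3.4 Number of updates and decay under a dwell-time

**Theorem 2.** *Let $u_0\ne0$ and $M>0$.*

*(a) There is a constant $C$, depending only on the plant, $u_0$ and $M$, with the following property. For all $T>0$ and $N\ge0$, every piecewise constant input bounded by $M$, with at most $N$ updates in $(0,T)$, gives*

$$\|u(T)\|\ge\exp\big(-\exp(C(1+T)2^N)\big).\tag{22}$$

*(b) For each $T>0$ there is $M_T$, independent of $u_0$, such that the following holds when $M\ge M_T\|u_0\|$. The least number of updates with which an input bounded by $M$ achieves $\|u(T)\|\le\varepsilon$ is*

$$\log_2\log\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0),$$

*where the $O(1)$ term depends on the plant, $u_0$, $M$ and $T$. A linear feedback on the fixed schedule $T(1-2^{-i})$ attains this number up to $O(1)$.*

*Proof.* (a) We may assume that there are exactly $N$ updates, $0=t_0<t_1<\dots<t_N<t_{N+1}=T$. Fix $k$ with $\alpha=|u_k(0)|>0$. If $|u_k(T)|\ge\alpha/2$, then (22) holds for large $C$. Otherwise there is $j\in\{0,\dots,N\}$ with

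$$|u_k(t_{j+1})-u_k(t_j)|\ge\alpha2^{-j-2}.$$

Put $\delta=t_{j+1}-t_j$. By Proposition 1, $\|u\|$ and $|\dot u_k|$ are bounded on $[0,T]$ by a number $H=e^{C(1+T)}$. Hence $\delta\ge\alpha2^{-j-2}/H$. On $(t_j,t_{j+1})$, the function $\dot u_k$ is a multiple of $e^{-\mu_kt}$. Therefore, throughout this interval,

$$|\dot u_k|\ge\alpha2^{-j-2}e^{-|\mu_k|T}/(1+T).$$

So the solution $u/H$ satisfies (10) with $L=C(1+T+j)$. Lemma 2 gives (11) at $a_0=t_{j+1}$ with some $L_0\le e^{C(1+T+j)}$. The update set has $N-j$ points in $(a_0,T]$. By (16),

$$\log L_J\le C(1+T+j)2^{N-j}\le C(1+T)2^N.$$

Lemma 4 gives $\|u(T)\|\ge He^{-L_J}$, which proves (22).

(b) The lower bound follows from (a). For the upper bound, $\tau_i=T(1-2^{-i})$ is a Brjuno sequence. Use the feedback of Theorem 1(a), which is bounded by some $M_T\|u_0\|$, and switch it off at $\tau_N$, where $N\ge1$. This takes $N$ updates in $(0,T)$. By (18),

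$$\|u(T)\|\le C\exp\big(-\exp(2^{N+1})\big)\|u_0\|.$$

The right side is at most $\varepsilon$ for some $N\le\log_2\log\log(1/\varepsilon)+O(1)$. ∎

**Theorem 3.** *Let $\tau>0$.*

*(a) Consider a solution on $[0,\infty)$ with $u_0\ne0$. Suppose that its input is bounded and is constant between events that are at least $\tau$ apart. Then there is $C$ such that*

$$\|u(t)\|\ge\exp\big(-\exp(C(1+t)2^{t/\tau})\big)\qquad(t\ge0).$$

*(b) There is a bounded linear gain $K:L^2(\Omega)\to L^2(\omega)$ such that the feedback $U(t)=Ku(j\tau)$ on $[j\tau,(j+1)\tau)$, with $V=0$, gives*

$$\|u(t)\|+\|U(t)\|\le C\exp\big(-\exp(2^{t/\tau})\big)\|u_0\|\qquad(t\ge0,\ u_0\in L^2(\Omega)).$$

*Consequently, every nonzero solution of this closed loop satisfies*

$$\lim_{t\to\infty}\frac1t\log\log\log\frac1{\|u(t)\|}=\frac{\log2}{\tau},$$

*and no nonzero solution with bounded input and dwell-time $\tau$ has a larger rate.*

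*Proof.* There are at most $t/\tau$ updates in $(0,t)$, so (a) follows from (22).

For (b), apply Lemma 1 with $\delta_i=\tau$. Put $\Pi_0=P_{r_0}$ and $\Pi_i=P_{r_i}-P_{r_{i-1}}$ for $i\ge1$, and define

$$K=\sum_{i\ge0}K_i\Pi_i.$$

By (9), the series converges in operator norm. The map over one period is

$$\Phi=S(\tau)+\Gamma(\tau)K=\sum_{i\ge0}\Phi_i\Pi_i.$$

It sends $L^2(\Omega)$ into $\ker P_{r_0}$. For $i\ge1$ it sends $\ker P_{r_{i-1}}$ into $\ker P_{r_i}$, with norm at most

$$\sum_{l\ge i}e^{-r_l}\le2e^{-r_i}\le1.$$

Hence $\|\Phi^{j+1}\|\le2\|\Phi\|e^{-r_j}$ for $j\ge1$. For $t\in[(j+1)\tau,(j+2)\tau)$ we obtain

$$\|u(t)\|+\|U(t)\|\le Ce^{-r_j}\|u_0\|,\qquad r_j\ge\exp(2^{j+2})\ge\exp(2^{t/\tau}).$$

The interval $[0,2\tau)$ is covered by enlarging $C$. The limit follows from (a) and (b) together. ∎

**Remark 2.** These results concern the exact model with exact measurements. The first gain has to be large enough to start the squaring, and the ranks of the $K_i$ grow very quickly. The theorems count updates, not the amount of data sent at each update.

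## 4 Examples

The rates in Section 3 exhaust floating-point precision after a few updates, so we illustrate the criterion with explicit schedules. We take $T=1$.

**Example 1 (the critical schedule).** Let $1-t_j=\exp(1-\beta^j)$ with $\beta>1$. By Corollary 1, every state can be brought to zero if $\beta<2$, and no nonzero state can if $\beta\ge2$. At the threshold, a schedule with $1-t_j=\exp(-2^j/j^p)$ for large $j$ works if and only if $p>1$. These schedules use of the order of $\log\log(1/(1-t))$ events up to time $t$. A geometric schedule uses of the order of $\log(1/(1-t))$.

**Example 2 (many events need not suffice).** For $j\ge1$, let $s_j=\exp(-3^j)$ and choose any integers $n_j\ge1$. Put $M_j=1+n_1+\dots+n_j$. Besides $t_0=0$, place $n_j$ events in each interval

$$[\,1-s_j,\ 1-s_j+\eta_j\,],\qquad\eta_j=\min\big(s_j/2,\exp(-2^{M_j})\big).$$

Consider an increasing sequence $(\tau_i)$ of these events. If $\tau_i$ and $\tau_{i+1}$ both lie in the $j$-th interval, then $i\le M_j$, and the $i$-th term of the Brjuno series is at least $1$. A Brjuno sequence can have only finitely many such steps. So, for some $i_0$ and all large $i$, the point $\tau_i$ lies in an interval of index at least $i-i_0$. The $i$-th term is then at least $2^{-i}3^{i-i_0}$, and the series diverges.

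No nonzero state can be brought to zero with these events, however fast $n_j$ grows. Thus (19) alone is not sufficient for irregular schedules.

**Example 3 (a null set with no geometric sequence).** Let

$$E=\bigcap_{k\ge1}\Big\{t\in[0,1]:\operatorname{dist}(t,n_k^{-1}\mathbb Z)\le\tfrac12n_k^{-2}\Big\}.$$

If the integers $n_k$ increase fast enough, $E$ has Hausdorff dimension $1/2$ [8, Chapter 4], and hence measure zero.

Take a strictly increasing sequence in $E$ and a large $k$. The sequence eventually stays in one of the intervals of the $k$-th set. It enters that interval by a step of length at least $n_k^{-1}-n_k^{-2}$, and its next step has length at most $n_k^{-2}$. So the ratios of consecutive steps are never bounded below.

Neither the positive-measure condition of [1, 16] nor the geometric schedules of [4, 5] apply to this set. Yet Theorem 1(a) and the observability inequality (20) both hold for it.

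## 5 Conclusion

For linear constant-parameter reaction–diffusion PDEs actuated on a nonempty open set that is not dense, convergence in finite time with held inputs is possible exactly when the update times contain a Brjuno sequence. For bounded inputs, the same estimates give the number of updates needed for a prescribed accuracy and the best decay rate under a dwell-time. In both problems a schedule fixed in advance is optimal to leading order, so state-dependent triggering cannot improve that order.

Two questions are not settled here. With boundary actuation alone the lower bounds still hold, but Lemma 1 is unavailable, and the exact condition on a general domain may depend on its geometry. For semilinear plants, high frequencies regenerate low ones during a hold, and we do not know whether the base $2$ in Definition 1 persists.
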